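# Satisfiability for Knowing How with Fixed Regular Goals and One Budget is NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability for the logic of knowing how over linear plans is known to be NP-complete. We prove the same bound when the postcondition of a plan is replaced by any condition on its executions from a fixed finite family of regular languages, and assertions carry a binary budget for one resource. We also prove NP-completeness for the basic modality with probability thresholds, whose model-checking problem is undecidable. Throughout, infinitely many action symbols are available. The hypotheses on goals and resources are needed. Two resources make satisfiability $\Sigma_2^P$-complete, and temporal goals given in the input make it ExpSpace-complete. It is undecidable for some fixed deterministic context-free goals, and for some fixed regular goals combined with probabilities.

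## 1 Introduction

An agent *knows how* to reach a goal if it has a plan that guarantees it. Wang (2015, 2018) formalized this idea with a modality $\mathsf{Kh}(\psi,\chi)$ over labelled transition systems. It states that some sequence of actions, started at any $\psi$-state, never gets stuck and always ends in a $\chi$-state. Areces et al. (2023) placed satisfiability for this logic in $\Sigma_2^P$, and Areces et al. (2026) proved it NP-complete.

This modality inspects only the two ends of an execution. Later variants constrain the intermediate states (Li and Wang, 2017), let plans stop early (Li, 2017), impose budgets (Demri and Fervari, 2023), or require a probability of success (Castro et al., 2025). Model checking is Ackermann-complete with budgets (Demri et al., 2025) and undecidable with probabilities (Castro et al., 2025). Areces et al. (2026) ask whether their analysis of satisfiability extends to other knowing-how logics, in particular to intermediate constraints.

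**Contributions.** We extend NP-completeness to a whole class of logics. A *goal* is a language of finite traces, and its modality states that all executions of some plan produce traces in this language. Our main result is that satisfiability is NP-complete for *every* finite family of regular goals, even with one resource. The theorem of Areces et al. (2026) is the case of the single goal $\mathsf{Reach}$ and no resources. We also treat probabilities and show where the NP bound stops.

| Goals | Quantitative constraints | Satisfiability |
|---|---|---|
| any fixed finite regular family | at most one resource | NP-complete (Thm. 1) |
| $\mathsf{Reach}$ | probability thresholds | NP-complete (Thm. 2) |
| any fixed finite regular family containing $\mathsf{Reach}$ | $r\ge2$ resources | $\Sigma_2^P$-complete (Thm. 3) |
| $\mathrm{LTL}_f$ goals in the input | $r\ge 0$ resources | ExpSpace-complete (Thm. 4) |
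| a certain pair of deterministic context-free goals | none | undecidable (Thm. 5) |
| a certain pair of regular goals | probability thresholds | undecidable (Thm. 6) |

From Areces et al. (2023, 2026) we take the reduction to conjunctions of atoms and the use of private actions for each positive atom. Marking the intermediate states of a witness goes back to the canonical model of Li and Wang (2017). The new steps are to build a weakest model for arbitrary regular goals, to shrink it, and to show that the usual subset construction of conformant planning has polynomial size on it.

**Outline.** Sec. 2 defines the logics, and Sec. 3 proves the main result. Sec. 4 deals with probabilities, and Sec. 5 with the harder cases. Sec. 6 concludes.

## 2 Preliminaries

### 2.1 The logic $\mathfrak L_r(\mathcal G)$

**Syntax.** Let $\mathsf{Prop}$ and $\mathsf{Act}$ be countably infinite sets of variables and actions, and let $\Sigma_k=\{0,1\}^k$. The symbols $\checkmark$ and $\dagger$ mark complete and aborted executions.

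**Definition 1.** A *goal* of arity $k$ is a language $G\subseteq\Sigma_k^+\{\checkmark,\dagger\}$. Given a set $\mathcal G$ of goals and a number $r\geq 0$ of resources, the formulas of $\mathfrak L_r(\mathcal G)$ are
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid \mathsf{Kh}^b_G(\varphi;\varphi_1,\dots,\varphi_k),$$
where $p\in\mathsf{Prop}$, the goal $G\in\mathcal G$ has arity $k$, and the *budget* $b\in(\mathbb N\cup\{\infty\})^r$ is written in binary. We omit $b$ if it has no finite entry.

**Semantics.** A *model* is a tuple $\mathfrak M=\langle S,(R_a)_{a\in\mathsf{Act}},V,c\rangle$ with $S\ne\emptyset$, $R_a\subseteq S\times S$, $V:\mathsf{Prop}\to2^S$, and a cost function $c:S\times\mathsf{Act}\to\mathbb Z^r$. Negative costs represent production. A *plan* is a word in $\mathsf{Act}^*$.

**Definition 2.** A *run* of the plan $a_1\dots a_n$ is a sequence $s_0\dots s_m$ with $(s_{t-1},s_t)\in R_{a_t}$ for $1\le t\le m$, such that either

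- $m=n$ (the run is *complete*), or
- $m<n$ and $R_{a_{m+1}}(s_m)=\emptyset$ (the run is *aborted*).

The run *attempts* the pairs $(s_{t-1},a_t)$ with $t\le\min(m+1,n)$. It *respects* $b$ if $\sum_{t\le u}c(s_{t-1},a_t)\le b$ for all $u\le\min(m+1,n)$. Its *trace* for $\bar\chi=\chi_1,\dots,\chi_k$ lists the truth values of $\bar\chi$ at $s_0,\dots,s_m$, followed by $\checkmark$ if it is complete and by $\dagger$ otherwise.

Every plan has at least one run from every state.

**Definition 3.** A plan is a *witness* for $\mathsf{Kh}_G^b(\psi;\bar\chi)$ if all its runs from $\psi$-states respect $b$ and have their trace for $\bar\chi$ in $G$. The formula holds at all states if it has a witness, and at none otherwise. Variables and connectives are interpreted as usual.

**Example 1.** The following goals are regular.

- $\mathsf{Reach}=\Sigma_1^*1\checkmark$ gives Wang's modality, which we write without a subscript. With budgets, it gives the modality of Demri and Fervari (2023).
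- $\{x_0\dots x_m\checkmark\mid x_t(1)=1\text{ for }0<t<m,\ x_m(2)=1\}$ gives the modality of Li and Wang (2017).
- $\Sigma_1^*1\{\checkmark,\dagger\}$ requires success wherever the plan stops, as in Li (2017).
- $\mathsf{Step}=\Sigma_11\checkmark$ requires success in exactly one step.
- $\mathsf{Multi}_k=\{x_0\dots x_m\checkmark\mid x_0(2l-1)\le x_m(2l)\text{ for }1\le l\le k\}$ requires one plan to solve $k$ tasks at once.

Visiting waypoints in order and answering every request are regular goals too.

### 2.2 The satisfiability problem

The problem $\mathsf{SAT}(\mathcal L)$ asks whether a given formula of $\mathcal L$ holds at some state of some model. It is NP-hard for all our logics, since they contain propositional logic.

An *atom* is a modal formula with propositional arguments. Given $\varphi$, we can repeatedly choose an atom in it, guess and record its truth value, and replace it by $\top$ or $\bot$. In polynomial time, this produces a conjunction
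$$\Phi=\varphi_0\wedge\bigwedge_{i\in I}\alpha_i\wedge\bigwedge_{j\in J}\neg\alpha_j,\qquad \alpha_h=\mathsf{Kh}^{b_h}_{G_h}(\psi_h;\bar\chi_h),\tag{1}$$
where $\varphi_0$ is propositional, $I\cap J=\emptyset$ and $|I\cup J|\le|\varphi|$. The truth value of an atom does not depend on the state. Hence $\varphi$ is satisfiable iff some such $\Phi$ is.

### 2.3 Loose models

It is convenient to let an action abort even where it has successors. A *loose model* is a model together with a set $\mathit{Ab}\subseteq S\times\mathsf{Act}$ that contains every $(s,a)$ with $R_a(s)=\emptyset$. The condition for an aborted run becomes $(s_m,a_{m+1})\in \mathit{Ab}$.

**Lemma 1.** *If $\Phi$ is satisfied in a loose model with $n$ states, then it is satisfied in a model with $2n$ states.*

*Proof.* Take the states $S\times\{0,1\}$, with inherited valuations and costs. The state $(s,f)$ has no $a$-successor if $f=1$ and $(s,a)\in\mathit{Ab}$. Otherwise its $a$-successors are $R_a(s)\times\{0,1\}$.

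Every run projects to a run of the loose model. Conversely, every run of the loose model lifts, by giving flag $1$ to its last state and flag $0$ to the others. So atoms have the same witnesses in both models. ∎

## 3 The Satisfiability Problem of $\mathfrak L_1(\mathcal G)$ is in NP

For $\mathsf{Reach}$, each positive atom can be witnessed by one action, and atoms interact only through concatenation of witnesses. General goals behave differently. They may force long witnesses, whose prefixes then witness other atoms. They may also relate the end of a run to its beginning. We proceed in three steps.

(a) From a set of valuations and a length for each witness, we build a loose model of the positive atoms.

(b) We show that, if $\Phi$ is satisfiable, one of these models also satisfies the negative atoms.

(c) We bound the lengths and the number of valuations, and check the negative atoms efficiently.

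Fix $\Phi$ as in (1), with regular goals and any number $r$ of resources. An *automaton* is a nondeterministic finite automaton $\langle Q,q^0,\delta,F^\checkmark,F^\dagger\rangle$ over $\Sigma_k$ in which every set $\delta(q,\ell)$ is non-empty. It accepts the trace $we$ if some computation on $w$ ends in $F^e$.

For $i\in I$, let $\mathcal A_i$ accept $G_i$. For $j\in J$, let $\mathcal A_j$ accept the traces *outside* $G_j$. Let $d$ bound the number of states and the number of letters of each automaton.

A *valuation* is a truth assignment $x$ to the variables of $\Phi$. Its *$h$-type* consists of the truth values of $\psi_h$ and $\bar\chi_h$, so there are at most $2d$ such types. We let $\mathcal A_h$ read a valuation as the tuple of values of $\bar\chi_h$, and write $\delta_h(q,x)$.

Let $\Omega$ be the least positive integer above all finite budget entries in $\Phi$. Let $\hat b_i$ be $b_i$ with $\infty$ replaced by $\Omega$.

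### 3.1 Satisfying the positive atoms

Given a set $\Gamma$ of valuations and $i\in I$, define
$$L_i^0=F_i^\checkmark,\qquad L_i^{u+1}=F_i^\dagger\cup\{q\mid\delta_i(q,x)\cap L_i^u\ne\emptyset\text{ for some }x\in\Gamma\}.\tag{2}$$
Thus $q\in L_i^u$ iff $\mathcal A_i$ accepts from $q$ some word $x_1\dots x_u\checkmark$, or some word $x_1\dots x_m\dagger$ with $m<u$, whose valuations lie in $\Gamma$.

**Definition 4.** A *candidate* is a pair $(\Gamma,\bar n)$, with $\bar n=(n_i)_{i\in I}\in\mathbb N^I$, such that some valuation in $\Gamma$ satisfies $\varphi_0$ and
$$\delta_i(q_i^0,x)\cap L_i^{n_i}\ne\emptyset\quad\text{for all $i\in I$ and all $x\in\Gamma$ with $x\models\psi_i$.}$$

A candidate determines a loose model $\mathfrak C(\Gamma,\bar n)$ as follows. Choose distinct actions $a_{i,t}$, for $i\in I$ and $1\le t\le n_i$, and one further action $a_*$. The states are the pairs $(x,\gamma)$, where $x\in\Gamma$ is the valuation of the state. The *marker* $\gamma$ is either $*$ or a triple $(i,t,q)$ with $1\le t\le n_i$ and $q\in L_i^{n_i-t}$.

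A pair $((x,\gamma),a_{i,t})$ is *guided* in two cases:

- $t=1$ and $x\models\psi_i$; we then put $P=\delta_i(q_i^0,x)\cap L_i^{n_i}$.
- $t>1$ and $\gamma=(i,t-1,q)$; we then put $P=\{q\}$.

All other state–action pairs are *free*. The two kinds of pair behave as follows.

| | Guided pair with action $a_{i,t}$ | Free pair |
|---|---|---|
| Successors | all $(y,(i,t,q'))$ with $y\in\Gamma$ and $q'\in\delta_i(P,y)\cap L_i^{n_i-t}$ | all $(y,*)$ with $y\in\Gamma$ |
| In $\mathit{Ab}$ | iff $P\cap F_i^\dagger\neq\emptyset$ | always |
| Cost | $\hat b_i$ if $t=1$, and $0$ otherwise | $(\Omega,\dots,\Omega)$ |

A guided pair has $\emptyset\ne P\subseteq L_i^{n_i-t+1}$. By (2), it has a successor or belongs to $\mathit{Ab}$. So this is indeed a loose model.

**Lemma 2.** *For every candidate and every $i\in I$, the atom $\alpha_i$ holds in $\mathfrak C(\Gamma,\bar n)$.*

*Proof.* If $n_i=0$, the empty plan is a witness by Def. 4. Otherwise, consider a run of $a_{i,1}\dots a_{i,n_i}$ from a $\psi_i$-state. It attempts only guided pairs, so it pays $\hat b_i\le b_i$ once and nothing afterwards. Its markers yield a computation of $\mathcal A_i$ on its valuations. If the run is complete, this computation ends in $L_i^0=F_i^\checkmark$. If it is aborted, the definition of $\mathit{Ab}$ gives a computation ending in $F_i^\dagger$. ∎

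### 3.2 Satisfying the negative atoms

**Definition 5.** For $j\in J$, a plan is a *$j$-solution* in $\mathfrak C(\Gamma,\bar n)$ if all its runs from the states $(x,*)$ with $x\models\psi_j$ respect $b_j$ and have their trace for $\bar\chi_j$ in $G_j$. A *certificate* is a candidate with no $j$-solution for any $j\in J$.

Split a plan into its maximal factors of the form $a_{i,1}\dots a_{i,t}$, called *blocks* and denoted $[i,t]$, and the remaining letters, called *strays*. A run *enters* a block if it attempts its first action.

On a run that starts with marker $*$, a marker $(i,t,q)$ can appear only immediately after the actions $a_{i,1}\dots a_{i,t}$. Such runs therefore have two properties.

- **(B1)** Strays are attempted only at free pairs.
- **(B2)** The possible behaviours within $[i,t]$ depend only on the valuation $x$ at which it is entered. If $x\models\psi_i$, all attempts in the block are guided, and together they cost $\hat b_i$. Otherwise all of them are free.

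**Lemma 3.** *$\Phi$ is satisfiable iff it has a certificate.*

*Proof.* ($\Leftarrow$) Every witness for $\alpha_j$ is a $j$-solution, so all $\alpha_j$ with $j\in J$ are false in $\mathfrak C(\Gamma,\bar n)$. Some state satisfies $\varphi_0$. Now apply Lemmas 2 and 1.

($\Rightarrow$) Let $\Phi$ be satisfied in $\mathfrak M$, and let $\Gamma$ be the set of valuations of its states. For $i\in I$, choose a witness $\pi_i$ for $\alpha_i$ and put $n_i=|\pi_i|$. Every $\psi_i$-state has a run of $\pi_i$, and $\mathcal A_i$ accepts its trace. Hence $(\Gamma,\bar n)$ is a candidate.

Suppose that $\sigma$ is a $j$-solution. Obtain $\pi$ from $\sigma$ by replacing each $a_{i,t}$ with the $t$-th action of $\pi_i$. We show that $\pi$ witnesses $\alpha_j$ in $\mathfrak M$, which is a contradiction. Let $\rho$ be a run of $\pi$ from a $\psi_j$-state.

*The trace.* We build a run $\rho'$ of $\sigma$ that starts with marker $*$ and has the same valuations and the same ending as $\rho$.

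Free pairs allow every next valuation in $\Gamma$, and they allow the run to abort. By (B1) and (B2), we can thus copy $\rho$ on strays and on blocks $[i,t]$ entered outside $\psi_i$.

Now let $s_0\dots s_m$ be the part of $\rho$ within a block $[i,t]$ entered at a $\psi_i$-state. It is an initial segment of a run of $\pi_i$, and it is that whole run if $\rho$ aborts in this block. Fix an accepting computation of $\mathcal A_i$ on that run, and let $q_u$ be its state after reading $s_u$. Then $q_u\in L_i^{n_i-u}$. Giving $s_u$ the marker $(i,u,q_u)$, for $1\le u\le m$, produces transitions of $\mathfrak C(\Gamma,\bar n)$. If $\rho$ aborts in this block, then $q_m\in F_i^\dagger$, so $\rho'$ may abort too.

Since $\sigma$ is a $j$-solution, the common trace of $\rho$ and $\rho'$ is in $G_j$.

*The budget.* Let $\kappa$ be a coordinate with $b_j(\kappa)$ finite. The costs along $\rho'$ are non-negative, and their sum in coordinate $\kappa$ is at most $b_j(\kappa)<\Omega$. So $\rho'$ attempts no free pair. Each block $[i,t]$ that it enters is entered at a $\psi_i$-state and has $b_i(\kappa)$ finite. The sum of these numbers $b_i(\kappa)$ is at most $b_j(\kappa)$.

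Within such a block, every partial sum of the costs of $\rho$ is at most $b_i$, because $\pi_i$ is a witness. Hence every partial sum along $\rho$ is at most $b_j(\kappa)$ in coordinate $\kappa$. ∎

### 3.3 Small certificates

Put $D=d^2$ and $N=(D^2+1)\,D!$. We use a standard periodicity property. If $E$ is the edge relation of a graph with at most $D$ vertices, then
$$E^{u+N}=E^u\quad\text{for all }u\ge N.\tag{3}$$
Indeed, a walk of length $u\ge D$ contains a cycle whose length divides $D!$, so $E^u\subseteq E^{u+D!}$. The chain $E^D\subseteq E^{D+D!}\subseteq\cdots$ has at most $D^2$ strict inclusions. Thus $E^v=E^{v+D!}$ for some $v\le N$, and then for all larger $v$.

Note also that reachability by a walk of length less than $u$ is the same relation for all $u\ge N$.

**Lemma 4.** *If $\Phi$ has a certificate, then it has one with $n_i\le3N$ for all $i\in I$.*

*Proof.* Let $(\Gamma,\bar n)$ be a certificate with $n_i>3N$. Obtain $\bar n'$ by changing $n_i$ to $n_i'=n_i-N$. It suffices to show that $(\Gamma,\bar n')$ is a certificate.

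Apply the facts above to the transition graph of $\mathcal A_i$ over $\Gamma$. They give $L_i^{u+N}=L_i^u$ for $u\ge N$. In particular, $(\Gamma,\bar n')$ is a candidate.

Fix $j\in J$. Consider the graph on $Q_i\times Q_j$ with an edge $(q,p)\to(q',p')$ whenever $q'\in\delta_i(q,y)$ and $p'\in\delta_j(p,y)$ for some $y\in\Gamma$. Suppose that a run enters $[i,t]$ at a valuation $x\models\psi_i$, with $\mathcal A_j$ in state $p$ after reading $x$. Put $U=\delta_i(q_i^0,x)\times\{p\}$. Then:

1. The run can finish the block at valuation $y$, with $\mathcal A_j$ in state $p'$, iff a walk of length $t-1$ leads from $U$ to some $(q,p'')$ with $\delta_i(q,y)\cap L_i^{n_i-t}\neq\emptyset$ and $p'\in\delta_j(p'',y)$.
2. The run can abort in the block, with $\mathcal A_j$ in $F_j^\dagger$, iff a walk of length less than $t$ leads from $U$ to $F_i^\dagger\times F_j^\dagger$.

In both cases, (2) ensures that the earlier states of $\mathcal A_i$ on the walk lie in the required sets $L_i^u$. If $x\not\models\psi_i$, the same description holds with $\mathcal A_i$ replaced by the one-state automaton that accepts everything. It also holds for $\bar n'$, with $n_i'$ in place of $n_i$.

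Suppose that $\sigma'$ is a $j$-solution in $\mathfrak C(\Gamma,\bar n')$. Obtain $\sigma$ by replacing each stray with $a_*$, and each block $[i,t]$ having $t>N$ with $[i,t+N]$. Read $\sigma$ in $\mathfrak C(\Gamma,\bar n)$. Corresponding blocks of index $i$ have the same outcomes 1 and 2:

- If $t\le N$, then $n_i'-t\ge N$, so $L_i^{n_i'-t}=L_i^{n_i-t}$.
- If $t>N$, then $n_i'-t=n_i-(t+N)$, and (3) applies to the walks.

Blocks of other indices are unchanged. By (B2), corresponding blocks entered at the same valuation either have equal costs or both cost at least $\Omega$ in every coordinate.

A run of $\sigma'$ accepted by $\mathcal A_j$ thus yields, block by block, a run of $\sigma$ from the same initial state that is accepted by $\mathcal A_j$. The converse holds as well.

Likewise, $\mathcal A_j$ has a computation on every run. So, by outcome 1, for each run of either plan there is a run of the other that enters the corresponding blocks and strays at the same valuations. Hence one plan has a run exceeding $b_j$ iff the other does.

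It follows that $\sigma$ is a $j$-solution in $\mathfrak C(\Gamma,\bar n)$, a contradiction. ∎

**Lemma 5.** *If $(\Gamma,\bar n)$ is a certificate, then so is $(\Gamma',\bar n)$ for some $\Gamma'\subseteq\Gamma$ with $|\Gamma'|\le1+(2d\,|I\cup J|)^3$.*

*Proof.* Keep one valuation satisfying $\varphi_0$. For every triple of indices in $I\cup J$, not necessarily distinct, keep one valuation for each triple of types that occurs in $\Gamma$. The sets $L_i^u$ depend only on which $i$-types occur. They are therefore unchanged, and $(\Gamma',\bar n)$ is a candidate.

Fix $j\in J$ and a run in $\mathfrak C(\Gamma,\bar n)$. For the action $a_{i,t}$, the transitions, the costs and membership in $\mathit{Ab}$ depend on valuations only through their $i$-types. For actions not of this form, they do not depend on valuations at all.

Each position of the run is adjacent to at most two attempted actions. Replace its valuation by one in $\Gamma'$ that has the same $j$-type and the same types for the indices of these actions. Keep its marker. The result is a run of the same plan in $\mathfrak C(\Gamma',\bar n)$, with the same $j$-types, ending and costs.

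Every $j$-solution in the smaller model is thus a $j$-solution in the larger one, so there is none. ∎

### 3.4 The satisfiability algorithm

Small models do not suffice for NP-membership, since model checking is PSpace-complete already for $\mathsf{Reach}$ (Demri and Fervari, 2023). We also need the special shape of $\mathfrak C(\Gamma,\bar n)$.

**Lemma 6.** *For every candidate and every $j\in J$, there is a graph with edge weights in $\mathbb N^r$ and at most $1+(1+\sum_i n_i)2^{8d^4}$ vertices such that a $j$-solution exists iff some path from its initial vertex to a final vertex has weight at most $b_j$. For fixed $d$, it can be built in time polynomial in $|\Phi|+|\Gamma|+\sum_in_i$.*

*Proof.* All actions other than the $a_{i,t}$ behave like $a_*$, so we use only the $a_{i,t}$ and $a_*$. Vertices are sets of pairs $(s,p)$, where $s$ is a state and $p\in Q_j$. The initial vertex is
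$$X_0=\{((x,*),p)\mid x\in\Gamma,\ x\models\psi_j,\ p\in\delta_j(q_j^0,x)\}.$$
A vertex $X$ has no $a$-edge if some $(s,p)\in X$ satisfies $(s,a)\in\mathit{Ab}$ and $p\in F_j^\dagger$. Otherwise it has an $a$-edge to
$$\{((y,\gamma),p')\mid (y,\gamma)\in R_a(s)\text{ and }p'\in\delta_j(p,y)\text{ for some }(s,p)\in X\}.$$
The weight of this edge is the coordinatewise maximum of $c(s,a)$ over $(s,p)\in X$, or $0$ if $X$ is empty. A vertex is final if it contains no $(s,p)$ with $p\in F_j^\checkmark$. We keep only the vertices reachable from $X_0$.

By construction, a plan labels a path from $X_0$ to a final vertex iff $\mathcal A_j$ accepts none of the runs considered in Def. 5.

Moreover, this path has weight at most $b_j$ iff all these runs respect $b_j$. If some run attempts a free pair, both conditions say that $b_j$ has no finite entry. Otherwise, all runs that attempt a given position of the plan pay the same cost there. The weight of the path is then the cost of a run with the most attempts, or $0$ if there is no run.

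It remains to count vertices. The target of an $a_{i,t}$-edge uses only the markers $*$ and $(i,t,q)$, of which there are at most $d+1$. Whether it contains $((y,\gamma),p)$ depends on $y$ only through its $i$-type and its $j$-type. So there are at most $2^{(2d)^2(d+1)d}\le2^{8d^4}$ targets of $a_{i,t}$-edges. The same bound holds for $a_*$. Forward search from $X_0$ builds the graph in the stated time. ∎

**Theorem 1.** *Let $\mathcal G$ be a finite set of regular goals. Then $\mathsf{SAT}(\mathfrak L_r(\mathcal G))$ is NP-complete for $r\le1$, and it is in $\Sigma_2^P$ for every $r$.*

*Proof.* Since $\mathcal G$ is fixed, $d$ and $N$ are constants. On input $\varphi$, proceed as follows.

**(Guess a conjunction)** Guess $\Phi$ as in Sec. 2.2.

**(Guess a candidate)** Guess $\bar n$ and $\Gamma$ within the bounds of Lemmas 4 and 5. Check Def. 4 using (2).

**(Check the negative atoms)** For each $j\in J$, build the graph of Lemma 6. Accept iff, for every $j$, no path from $X_0$ to a final vertex has weight at most $b_j$.

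Lemmas 3–6 give correctness. For $r\le1$, the last step is a reachability or shortest-path computation with non-negative weights, and takes polynomial time. For arbitrary $r$, it suffices to consider simple paths, so the last step is in coNP. ∎

In particular, satisfiability is NP-complete for the logics of Li and Wang (2017) and Li (2017), for the one-resource logic of Demri and Fervari (2023), and for their combination.

### 3.5 Small model property

The loose model of a certificate within the bounds of Lemmas 4 and 5 has at most $|\Gamma|(1+3Nd|I|)$ states. Lemma 1 gives the following.

**Corollary 1.** *For every finite set $\mathcal G$ of regular goals and every $r$, each satisfiable formula $\varphi$ of $\mathfrak L_r(\mathcal G)$ has a model with $O(|\varphi|^4)$ states.*

## 4 The Satisfiability Problem with Probabilities

A *probabilistic model* has transitions $s\xrightarrow{a}\mu$, where $\mu$ is a discrete probability distribution on states. While a plan is executed, an adversary who sees the history chooses a transition with the required label. If there is none, the run aborts.

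The logic $\mathfrak P(\mathcal G)$ has modalities $\mathsf{Kh}_G^{\ge\lambda}(\psi;\bar\chi)$, where $\lambda\in(0,1]$ is a rational written in binary. A witness is a plan whose trace lies in $G$ with probability at least $\lambda$, from every $\psi$-state and against every adversary. For $G=\mathsf{Reach}$, this is the linear-plan logic of Castro et al. (2025), without the trivial threshold $0$.

Consider $\Phi$ as in (1), now with $\alpha_h=\mathsf{Kh}^{\ge\lambda_h}(\psi_h;\chi_h)$. Given a set $\Gamma$ of valuations, write $[\theta]=\{x\in\Gamma\mid x\models\theta\}$. A *chain* from $X$ to $Y$ is a sequence $i_1\dots i_m$ in $I$ with
$$X\subseteq[\psi_{i_1}],\qquad[\chi_{i_t}]\subseteq[\psi_{i_{t+1}}]\ \text{ for }t<m,\qquad[\chi_{i_m}]\subseteq Y.$$
For $m=0$ we require $X\subseteq Y$. The *weight* of the chain is $\prod_t\lambda_{i_t}$.

Chains are a weighted form of the transitive closure used by Areces et al. (2026). They give no credit for recovering from a failed step. The next lemma shows that nothing is lost by this.

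**Lemma 7.** *$\Phi$ is satisfiable iff there is a set $\Gamma$ such that:*

1. *$[\varphi_0]\neq\emptyset$;*
2. *for all $i\in I$, if $[\psi_i]\ne\emptyset$ then $[\chi_i]\neq\emptyset$;*
3. *for all $j\in J$, every chain from $[\psi_j]$ to $[\chi_j]$ has weight less than $\lambda_j$.*

*Proof.* ($\Rightarrow$) Take the valuations that occur in a model of $\Phi$. Condition 1 is immediate, and condition 2 holds because $\lambda_i>0$. Concatenating witnesses along a chain gives a plan that succeeds with probability at least the weight of the chain. This proves condition 3.

($\Leftarrow$) Take $\Gamma$ as the set of states, and choose distinct actions $a_i$ for $i\in I$. For all $x\in[\psi_i]$, $y\in[\chi_i]$ and $z\in\Gamma$, add an $a_i$-transition from $x$ that moves to $y$ with probability $\lambda_i$ and to $z$ otherwise. There are no other transitions. Clearly, $a_i$ witnesses $\alpha_i$.

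Fix $j\in J$. Let $v_\pi(x)$ be the least probability, over all adversaries, that $\pi$ leads from $x$ to a complete run ending in $[\chi_j]$. For non-empty $X$, put $m_\pi(X)=\min_{x\in X}v_\pi(x)$. Then $v_\varepsilon$ is the indicator function of $[\chi_j]$, and
$$v_{a_i\pi}(x)=\begin{cases}\lambda_i\,m_\pi([\chi_i])+(1-\lambda_i)\,m_\pi(\Gamma)&\text{if }x\in[\psi_i],\\0&\text{otherwise.}\end{cases}$$
Plans containing other actions have value $0$. In particular, each $v_\pi$ takes at most one non-zero value.

We claim that, if $m_\pi(X)>0$, then some chain from $X$ to $[\chi_j]$ has weight at least $m_\pi(X)$. We use induction on the plan. For the empty plan, take the empty chain. If $m_{a_i\pi}(X)>0$, then $X\subseteq[\psi_i]$, and there are two cases.

- If $m_\pi(\Gamma)>0$, then $v_\pi$ is constant. Hence $m_{a_i\pi}(X)=m_\pi(X)$, and the induction hypothesis applies to $X$.
- If $m_\pi(\Gamma)=0$, then $m_{a_i\pi}(X)=\lambda_im_\pi([\chi_i])$. Apply the induction hypothesis to $[\chi_i]$ and put $i$ in front of the resulting chain.

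Finally, $[\psi_j]\ne\emptyset$, since otherwise the empty chain would violate condition 3. The claim and condition 3 give $m_\pi([\psi_j])<\lambda_j$ for every $\pi$. So $\alpha_j$ is false. ∎

**Theorem 2.** *$\mathsf{SAT}(\mathfrak P(\{\mathsf{Reach}\}))$ is NP-complete.*

*Proof.* The conditions of Lemma 7 depend only on which inclusions hold among the sets $\emptyset$, $[\varphi_0]$, $[\psi_h]$ and $[\chi_h]$. Keeping one counterexample to each failed inclusion leaves $O(|\varphi|^2)$ valuations. Guess $\Phi$ and a set $\Gamma$ of this size.

Conditions 1 and 2 are checked directly. All factors $\lambda_i$ are at most $1$, so a heaviest chain needs at most $|I|$ indices. Its weight is computed by $|I|$ rounds of the Bellman–Ford algorithm, with maxima and products, on rationals of polynomial length. ∎

## 5 The Limits of NP-membership

### 5.1 Several resources

**Theorem 3.** *If $r\ge2$ and $\mathcal G$ is a finite set of regular goals containing $\mathsf{Reach}$, then $\mathsf{SAT}(\mathfrak L_r(\mathcal G))$ is $\Sigma_2^P$-complete.*

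*Proof.* Membership is part of Thm. 1. For hardness, it suffices to treat $r=2$.

The following problem is $\Sigma_2^P$-complete (Berman et al., 2002). Given integers $z_1,\dots,z_n,t$ in binary and $m\le n$, are there bits $x_1,\dots,x_m$ such that $\sum_lx_lz_l\ne t$ for all bits $x_{m+1},\dots,x_n$? By complementing bits and discarding trivial instances, we may assume $z_l\ge0$ and $0\le t\le Z=\sum_lz_l$.

Put $\beta_l^1=\mathsf{Kh}^{(z_l,0)}(p_{l-1};p_l)$ and $\beta_l^0=\mathsf{Kh}^{(0,z_l)}(p_{l-1};p_l)$, and consider
$$\bigwedge_{l\le m}(\beta_l^0\vee\beta_l^1)\ \wedge\ \bigwedge_{l>m}(\beta_l^0\wedge\beta_l^1)\ \wedge\ \neg\mathsf{Kh}^{(t,Z-t)}(p_0;p_n).$$

Given a model, choose $x_1,\dots,x_m$ so that each $\beta_l^{x_l}$ is true. Budgets add when witnesses are concatenated. Hence any choice of the remaining bits with sum $t$ would contradict the last conjunct.

Conversely, let $x_1,\dots,x_m$ be suitable bits. Take states $s_0,\dots,s_n$, with $p_l$ true only at $s_l$. For each $\beta_l^e$ with $l>m$ or $e=x_l$, add a new action from $s_{l-1}$ to $s_l$ whose cost is the budget of $\beta_l^e$. Every plan from $s_0$ to $s_n$ costs $(y,Z-y)$ for some $y\ne t$, and so violates the budget $(t,Z-t)$. ∎

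### 5.2 Goals in the input

We now write each goal inside the formula as a pair of formulas of $\mathrm{LTL}_f$, linear temporal logic on finite words. One describes the complete traces and the other the aborted ones.

**Theorem 4.** *For every $r$, satisfiability with $\mathrm{LTL}_f$ goals in the input is ExpSpace-complete. Hardness holds without budgets, using only $\mathsf{Reach}$ and the goals $\mathsf{Multi}_k$, $k\ge1$.*

*Proof.* An $\mathrm{LTL}_f$ formula can be translated in exponential time into a nondeterministic automaton (De Giacomo and Vardi, 2013). Applying this to the goals and their negations, we can use Sec. 3 with $d$ exponential in $|\varphi|$.

With $\bar n$ in binary, a small certificate takes space polynomial in $|\varphi|+d$. So does one vertex in Lemma 6, as it uses at most $d+1$ markers. The sets $L_i^u$ are computed from (2) with a binary counter. Paths can be guessed edge by edge, with weights capped at $\Omega$. Savitch's theorem now gives the upper bound.

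For hardness, we use the ExpSpace-complete corridor tiling problem (see van Emde Boas, 1997). An instance consists of a set $T$ of tiles, relations $H,W\subseteq T^2$, tiles $\tau_{\rm in},\tau_{\rm fin}$, and $n$ in unary. The question is whether some rectangle of width $2^n$ has a tiling that starts with $\tau_{\rm in}$, ends with $\tau_{\rm fin}$, and respects $H$ horizontally and $W$ vertically.

As in lower bounds for conformant planning (Rintanen, 2004), each run watches one column. Let $\mathfrak D$ have states $(x,w,\ell,u)$. Here $x,w<2^n$ are the current and the watched column. The entries $\ell,u\in T\cup\{\bot\}$ are the last tile placed and the last tile placed in column $w$. The action $\tau\in T$ is enabled iff

- $\ell=\bot$ implies $\tau=\tau_{\rm in}$;
- $x\ne0$ implies $(\ell,\tau)\in H$;
- $x=w$ and $u\ne\bot$ imply $(u,\tau)\in W$.

It leads to $((x+1)\bmod2^n,w,\tau,u')$, where $u'=\tau$ if $x=w$ and $u'=u$ otherwise.

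Encode states by polynomially many variables. Let $\mathit{init}$ describe the codes with $x=0$ and $\ell=u=\bot$. Let $\mathit{fin}$ describe those with $x=0$ and $\ell=\tau_{\rm fin}$. The witnesses for $\mathsf{Kh}(\mathit{init};\mathit{fin})$ in $\mathfrak D$ are exactly the tilings, read row by row.

There are polynomial-size formulas $\mathit{pre}_\tau$, describing the codes at which $\tau$ is enabled, and $f_{\tau,p}$, giving the value of the variable $p$ after $\tau$. Let $\alpha_\tau$ be the $\mathsf{Multi}$-atom with precondition $\mathit{pre}_\tau$ and with tasks $(f_{\tau,p},p)$ and $(\neg f_{\tau,p},\neg p)$ for all $p$. Its goal has a polynomial-size $\mathrm{LTL}_f$ definition. Consider
$$\bigwedge_{\tau\in T}\alpha_\tau\wedge\neg\mathsf{Kh}(\mathit{init};\mathit{fin}).$$

If there is no tiling, this formula holds in $\mathfrak D$. Suppose there is one. In any model, a witness for $\alpha_\tau$ transforms the valuations satisfying $\mathit{pre}_\tau$ exactly as $\tau$ does, and it never aborts from them. Concatenating these witnesses along the tiling gives a witness for $\mathsf{Kh}(\mathit{init};\mathit{fin})$. So the formula is unsatisfiable. As ExpSpace is closed under complement, this proves hardness. ∎

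### 5.3 Undecidable extensions

We use a form of Post's correspondence problem. There is a *fixed* list $(u_1,v_1),\dots,(u_k,v_k)$ of pairs of binary words for which the following is undecidable. Given binary words $u_0,v_0$, is there a *solution*, that is, a sequence $l_1\dots l_m$ in $\{1,\dots,k\}$ with
$$u_0u_{l_1}\cdots u_{l_m}=v_0v_{l_1}\cdots v_{l_m}\,?$$
This is the reduction to the modified correspondence problem in Hopcroft and Ullman (1979), applied to a universal machine and coded in binary. Only its first pair depends on the input. By adding a common prefix, we may assume that $u_0$ and $v_0$ start with $01$.

**Theorem 5.** *There is a deterministic context-free goal $G$ such that $\mathsf{SAT}(\mathfrak L_0(\{\mathsf{Step},G\}))$ is undecidable.*

*Proof.* Let $\Delta=\{0,1,\#,\iota_1,\dots,\iota_k\}$. Let $K_u$ consist of the words $y\#y'\#\iota_{l_1}\cdots\iota_{l_m}\#z$ in which $y,y'$ are binary and $z$ is the reversal of $yu_{l_1}\cdots u_{l_m}$. Define $K_v$ in the same way from $y'v_{l_1}\cdots v_{l_m}$. Both languages are deterministic context-free.

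The goal $G$ takes arguments $h$ and $(p_e)_{e\in\Delta}$. A position *shows* $e$ if, among the latter arguments, exactly $p_e$ is true. The goal consists of the complete traces whose positions after the first show a word of $K_u$ if $h$ holds initially, and a word of $K_v$ otherwise.

Put $w=u_0\#v_0\#$. Let $\mathfrak N$ have states $s_0,s_0',s_1,\dots,s_{|w|}$, and $t_e$ for $e\in\Delta$. One action leads from both $s_0$ and $s_0'$ to $s_1$. Separate actions provide the transitions $s_i\to s_{i+1}$ for $1\le i<|w|$, all $s_{|w|}\to t_e$, and all $t_{e'}\to t_e$.

For $i\geq1$, the state $s_i$ shows the $i$-th letter of $w$, and $t_e$ shows $e$. The states $s_0$ and $s_0'$ differ only on $h$, and additional variables distinguish all other states. Let $\theta_s$ describe the valuation of $s$, ignoring $h$. Consider
$$\theta_{s_0}\wedge\bigwedge_{s\to s'}\mathsf{Kh}_{\mathsf{Step}}(\theta_s;\theta_{s'})\wedge\neg\mathsf{Kh}_G(\theta_{s_0};h,(p_e)_e).$$

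A solution exists iff $w\Delta^*\cap K_u\cap K_v\ne\emptyset$. In any model of the positive conjuncts, each word of $w\Delta^*$ is shown by all runs of some plan from the $\theta_{s_0}$-states, and these runs are complete. So a solution makes the formula unsatisfiable.

Conversely, a witness for the last atom in $\mathfrak N$ shows the same word from $s_0$ and from $s_0'$. This word lies in $K_u\cap K_v$. It has three occurrences of $\#$, and therefore extends $w$. If there is no solution, $\mathfrak N$ thus satisfies the formula. ∎

The last result shows that Thms. 1 and 2 cannot be merged. It uses the classical encoding of words as acceptance probabilities (Rabin, 1963; Paz, 1971). Rote (2024) uses fixed correspondence instances in a similar way for probabilistic automata.

**Theorem 6.** *There is a regular goal $G$ such that $\mathsf{SAT}(\mathfrak P(\{\mathsf{Step},G\}))$ is undecidable.*

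*Proof.* For a binary word $y$, put $\eta(y)=\sum_ty_t2^{-t}$ and $\nu(y)=\eta(y)+2^{-|y|-1}$. The map $\nu$ is injective, and $\nu(\bar y)=1-\nu(y)$ for the bitwise complement $\bar y$.

*Monotone tests.* Let $n=|y|$, and let $\circ_t$ be $\vee$ if $y_t=1$ and $\wedge$ otherwise. On independent fair bits, the formula
$$F=z_1\circ_1(z_2\circ_2(\cdots(z_n\circ_nz_{n+1})))$$
is true with probability $\nu(y)$, by induction on $n$. Let $y'$ be a word containing a $1$. Take two further independent bits $z,z'$, true with probabilities $\eta(y')$ and $2^{-|y'|}/(1-\eta(y'))$. Both numbers lie in $(0,1]$, and $z\vee(z'\wedge F)$ is true with probability $\nu(y'y)$.

Take the set of *coins* $C=\{f,e_1,\dots,e_8,\iota_1,\dots,\iota_k\}$, with biases $\lambda_e$ for $e\in C$. The coins $e_1,\dots,e_8$ have the four pairs of biases just described, for $y'=u_0,\bar u_0,v_0,\bar v_0$. The others are fair. Let $M\ge1$ bound the lengths of the words in the fixed list, and put
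$$K=f\,f\,e_1\cdots e_8\,\{\iota_1^M,\dots,\iota_k^M\}^*\,f.$$
A word of $K$ encodes a sequence $l_1\dots l_m$. Let $u=u_0u_{l_1}\cdots u_{l_m}$ and $v=v_0v_{l_1}\cdots v_{l_m}$, and toss the coins of the word independently.

For each $y\in\{u,\bar u,v,\bar v\}$, the construction above gives a monotone formula $F_y$ that is true with probability $\nu(y)$. It uses the appropriate pair among $e_1,\dots,e_8$, the first $|u_l|$ or $|v_l|$ tosses of each group $\iota_l^M$, and the last toss. With $\zeta,\zeta'$ the first two tosses, put
$$X_0=(\zeta\wedge\zeta')\vee(\zeta\wedge F_u)\vee(\zeta'\wedge F_{\bar v}),\qquad X_1=(\zeta\wedge\zeta')\vee(\zeta\wedge F_v)\vee(\zeta'\wedge F_{\bar u}).$$
These formulas are monotone. Their probabilities are $\frac12+\frac14(\nu(u)-\nu(v))$ and $\frac12-\frac14(\nu(u)-\nu(v))$. Both are at least $\frac12$ iff $u=v$.

*The goal.* The arguments of $G$ are $h$ and $(p_e)_{e\in C}$. It consists of the traces $x_0x_1\dots x_{2n}\checkmark$ such that:

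- the positions $1,3,\dots,2n-1$ show a word of $K$, in the sense of the previous proof;
- $X_{x_0(h)}$ is true when the tosses are the values of $h$ at positions $2,4,\dots,2n$.

A finite automaton can evaluate each $F_y$ from left to right, recording whether it is true, false or still undecided. So $G$ is regular, and it does not depend on $u_0,v_0$.

Let $\theta_e$ say that a state shows $e$, and consider
$$\bigwedge_{e\in C}\Big(\mathsf{Kh}^{\ge1}_{\mathsf{Step}}(\top;\theta_e)\wedge\mathsf{Kh}^{\ge\lambda_e}_{\mathsf{Step}}(\theta_e;h)\Big)\wedge\neg\mathsf{Kh}_G^{\ge1/2}(\top;h,(p_e)_e).$$

*Suppose there is a solution,* encoded by $c_1\dots c_n\in K$. In any model of the positive conjuncts, the two atoms for $e$ are witnessed by single actions $A_e$ and $B_e$. These are enabled at all states satisfying the respective preconditions.

The plan $A_{c_1}B_{c_1}\cdots A_{c_n}B_{c_n}$ completes with probability $1$ and shows $c_1\dots c_n$ at the odd positions. Given any history, $B_{c_t}$ makes $h$ true with probability at least $\lambda_{c_t}$. By backward induction on $t$, a monotone formula in these outcomes is at least as likely to be true as under independent tosses. Hence the plan witnesses the last atom, and the formula is unsatisfiable.

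*Suppose there is no solution.* Take a state $s_e$ satisfying only $p_e$ for each $e\in C$, a state $t_1$ satisfying only $h$, and a state $t_0$ satisfying no variable. The action $A_e$ leads from every state to $s_e$. The action $B_e$ is enabled only at $s_e$, and it leads to $t_1$ with probability $\lambda_e$ and to $t_0$ otherwise. The positive conjuncts hold.

A plan that meets $G$ with positive probability has actions $A_{c_1},\dots,A_{c_n}$ at its odd positions, where $c_1\dots c_n\in K$. Position $2t$ holds either $B_{c_t}$, which tosses $c_t$, or some $A_e$, which fixes the outcome to $0$. By monotonicity, the plan succeeds from $t_0$ with probability at most $\Pr[X_0]$, and from $t_1$ with probability at most $\Pr[X_1]$. One of these is below $\frac12$. So the formula holds in this model. ∎

## 6 Final Remarks

The NP bound for knowing how over linear plans holds for every fixed finite family of regular goals with one resource, and for reachability with probability thresholds. The reason is that a satisfiability test may choose its model. It can choose one in which actions guarantee only what the positive atoms require, and on such a model plan search reduces to a path problem in a small graph.

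Our constructions use private actions for each positive atom, so they do not cover fixed finite action alphabets. It also remains to determine which families of regular goals keep the probabilistic logic decidable, between Thms. 2 and 6.
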